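# Perceptron Trees of Depth O(log flags + d log log spread) for Convex Polytopes and Classes of Linear Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a convex polytope of dimension $d$ with $\Phi$ flags, whose nonzero vertex-to-facet distances have ratios at most $\kappa\ge4$. We show that a deterministic perceptron tree of depth $O(\log\Phi+d\log\log\kappa)$ decides exactly whether a real point belongs to $P$. This is optimal up to a constant factor for every $P$ with $\Phi\ge\max(d^2,\log\kappa)^d$. For two linearly separable sets of $n$ points in all, with $L$-bit integer coordinates and spanning $\mathbb R^d$, $O(d\log(nL))$ tests decide whether a separating hyperplane passes through a given point. For any subset of $\{0,1\}^m$, $O(m\log m)$ tests compare the maximum of a real linear objective with a threshold, which is optimal in the worst case. A randomized procedure finds a maximizer with the same expected number of tests. Only the tests are counted, not the time needed to choose them.

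## 1. Introduction

A linearly separable training set $X,Y$ forces the label of some new points and leaves the label of the others free. The forced points form two convex polyhedra, called classes of linear separability in [1]. That paper describes them by hyperplanes through $d$ of the $n$ training points. There can be $n^{\Omega(d)}$ indispensable hyperplanes, so it is natural to ask how many perceptrons must really be consulted to recognize a forced point.

For a general polyhedron this is the *polyhedral decision problem* of Yao and Rivest [11], who gave a lower bound by counting faces. We prove a converse. For a polytope with $\Phi$ flags and spread $\kappa$, the least depth $T$ of a perceptron tree satisfies
$$\tfrac12\log(\Phi/d!)\le T\le O(\log\Phi+d\log\log\kappa).$$
Counting thus determines $T$ up to a constant factor and an additive term $O(d\log d+d\log\log\kappa)$.

For classes of linear separability with integer data of polynomial bit length, this gives depth $O(d\log n)$, where the general point location bounds are of order at least $d^2\log n$. For the threshold version of linear optimization over an arbitrary subset of $\{0,1\}^m$, it gives $O(m\log m)$, where those bounds are of order at least $m^2$.

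Section 2 fixes the notation and proves two elementary properties. Section 3 reviews the earlier methods, then presents the new one with its consequences. Section 4 discusses its limits.

## 2. Preliminaries

We write $\log$ for the logarithm in base 2. All implied constants are absolute. Standard facts on polytopes are taken from [12].

- A *test* returns the sign ($-$, $0$ or $+$) of an affine form, with arbitrary real coefficients, at the input. A *perceptron tree*, or linear decision tree, chooses each test from the previous answers. $T(E)$ is the least depth of a tree deciding $x\in E$ for all real inputs $x$.
- A *flag* of a $d$-polytope $P$ is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$. Their number is $\Phi(P)$.
- The *spread* $\kappa(P)$ is the ratio of the largest to the smallest nonzero distance from a vertex to a facet hyperplane, or 4 if this ratio is smaller.
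- $X\parallel Y$ means that a hyperplane strictly separates the nonempty finite sets $X,Y$. The *class* $C_Y(X)$ consists of the points lying strictly on the side of $X$ for every such hyperplane. A point lies on some separating hyperplane exactly when it is outside $C_Y(X)\cup C_X(Y)$ [1].

**Property 2.1** *Let $P$ be a $d$-polytope with $f$ facets.*

*(a) $P$ is a union of at most $\Phi(P)$ simplices spanned by its vertices, and $\Phi(P)\ge d!\,f\ge(d+1)!$.*

*(b) If $P$ is a finite union of $d$-polytopes $Q_i$, then $\Phi(P)\le\sum_i\Phi(Q_i)$.*

**Proof:** (a) $\Phi(P)$ is the sum of the flag numbers of the facets, and $P$ is a union of pyramids over facets with a fixed vertex as apex. Use induction.

(b) Given a flag, choose $b_j$ in the relative interior of $F_j$, with $F_d=P$. Put
$$x_j(t)=\frac{b_0+tb_1+\dots+t^jb_j}{1+t+\dots+t^j}.$$
Some $Q_i$ contains $x_d(t)$ for arbitrarily small $t>0$. For each facet inequality $g\ge0$ of $Q_i$, the first nonzero term of $g(b_0),\dots,g(b_d)$ is therefore positive. Hence, for small $t$, the affinely independent points $x_0(t),\dots,x_d(t)$ all lie in $Q_i$. So the sets $Q_i\cap F_j$ form a flag of $Q_i$, and it determines the original flag. □

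Let $\mathcal B$ be a finite set of linear forms on $\mathbb R^D$. A *maximal basis* is a basis $b_1,\dots,b_r\in\mathcal B$ of its span with largest absolute determinant. By Cramer's rule, every member of $\mathcal B$ has coefficients in $[-1,1]$ in this basis. The *random form* of the seminorm $\|y\|=\max_{b\in\mathcal B}|b(y)|$ is $u=\sum\xi_ib_i$, with the $\xi_i$ independent and uniform in $[-1,1]$.

**Property 2.2** *Always $|u(y)|\le D\|y\|$. If $\|y\|>0$ and $\beta>0$, then $\Pr\big(|u(y)|\le\beta\|y\|/D\big)\le\beta$.*

**Proof:** The first claim is clear. For the second, some $i$ has $|b_i(y)|\ge\|y\|/D$. Condition on all coefficients except $\xi_i$. □

## 3. Methods for Testing Membership in a Polyhedron

The closest earlier work is of three kinds.

*Point location methods* locate the input in the arrangement of the $f$ facet hyperplanes. After Meyer auf der Heide [9], depth $\mathrm{poly}(d)\log f$ was obtained by Meiser [8]; see also [4]. Kane, Lovett and Moran [7] reach $O(d\log d\log f)$ for normals in $\{-1,0,1\}^d$. Hopkins, Kane, Lovett and Mahajan [6] give randomized trees of depth close to $d\log f$ for all arrangements. The factor $d$ is inherent in point location, since an arrangement can have $(f/d)^d$ cells.

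*Counting methods* give lower bounds in terms of the number of faces [11]. Our lower bound is a variant of this argument.

*Hilbert geometry methods* give approximate membership structures, such as that of Arya, da Fonseca and Mount [2]. Vernicos and Walsh [10] showed that flags govern the volume growth of this geometry.

The method below uses a distance of Hilbert type. It borrows the halving of a list of candidates from Fredman [5], and the use of random forms to detect small quantities from [6]. Its main step shows that a constant number of tests discards a constant fraction of the candidates, in any dimension, unless most of them are close together.

### 3.1. The slack halving method

**Definition 3.1** Let $D\ge2$ and $\kappa\ge4$. Let $A$ be a finite set of nonzero linear forms on $\mathbb R^D$. The cone $C=\{x\mid a(x)\ge0\ \forall a\in A\}$ is *$(N,\kappa)$-covered* if there is a finite $V\subset C$ such that:

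- $C$ is a union of $N$ cones, each generated by at most $D$ elements of $V$;
- $a(v)\in\{0\}\cup[1,\kappa]$ for all $a\in A$ and $v\in V$.

We put $\Lambda=\log N+D\log D+D\log\log\kappa$.

**Theorem 3.1** *If $C$ is $(N,\kappa)$-covered, then $T(C)=O(\Lambda)$.*

**Notations:**

- $G=32D^3\kappa^2$, $\ t_0=G^{-D-1}$, $\ \eta=1/(c_0D^3\Lambda)$ and $\varepsilon=\eta^5$. Here $c_0\ge1000$ is an absolute constant, fixed in Section 3.3.
- A set $B\subset A$ is *tight* if $B=\{a\in A\mid a(y)=0\}$ for some $y\in C$. In particular $A$ is tight.
- For tight $B$, $W_B$ is the common kernel of $B$, and $C_B=\{x\mid a(x)\ge0\ \forall a\in B\}$. Adding a large multiple of $y$ shows that $C_B=C+W_B$.
- $s_B$ is the sum of a fixed basis of $\mathrm{span}(B)$ chosen in $B$, with $s_\emptyset=0$.

For $v\in V\setminus W_B$ we have $1\le s_B(v)\le D\kappa$. Consequently, for any linear form $g$,
$$g=0\text{ on }W_B\ \text{ and }\ |g|\le K\text{ on }V\quad\Longrightarrow\quad |g|\le Ks_B\text{ on }C_B.\tag{1}$$

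For a nonempty tight $B$, points $p,q,z\in C_B$ and $t>0$, put
$$\rho_t(p,q)=\max_{a\in B}\left|\ln\frac{a(p)+t}{a(q)+t}\right|,\qquad \|y\|_{z,t}=\max_{a\in B}\frac{|a(y)|}{a(z)+t}.$$
The pseudometric $\rho_t$ decreases to 0 as $t$ grows. Comparing the derivatives of $\ln(\cdot+t)$ and $\ln(\cdot+2t)$ gives $\rho_t\le2\rho_{2t}$. We also have
$$\|q-p\|_{z,t}\le2\rho_t(p,q)\,(1+\|p-z\|_{z,t})\quad\text{if }\rho_t(p,q)\le1,\tag{2}$$
$$\|q-p\|_{z,t}\ge r/2\quad\text{if }\rho_t(p,z)\le\tfrac1{10},\ \ \rho_t(p,q)\ge r,\ \ 0<r\le\tfrac1{10}.\tag{3}$$
Indeed, (2) follows from $e^\rho-1\le2\rho$ and $a(p)+t\le(1+\|p-z\|_{z,t})(a(z)+t)$. Inequality (3) follows from $(1-e^{-r})e^{-1/10}\ge r/2$.

We first build the candidates. The same list serves for all tight sets.

**Property 3.1** *$C$ is a union of $M$ sets, called pieces, each closed under positive scaling, with $\log M=O(\Lambda\log c_0)$, such that:*

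*(a) each $a\in A$ is identically zero or everywhere positive on each piece;*

*(b) if $B$ is tight, $x,x'$ lie in one piece and $s_B(x)=s_B(x')=1$, then $\rho_{t_0}(x,x')\le\varepsilon$.*

**Proof:** Put $\theta=\varepsilon t_0/3$ and $\Gamma=D^2\kappa/\theta$. Divide $[1,\infty)$ into $[\Gamma,\infty)$ and intervals whose endpoints have ratio at most $e^{\varepsilon/(3D)}$. This takes $J\le2+3D\ln\Gamma/\varepsilon$ intervals.

Each point of $C$ is a sum $\sum_{l\le k}\lambda_lv_l$ with $\lambda_1\ge\dots\ge\lambda_k>0$, where the $v_l$ are distinct generators of one covering cone. A piece is obtained by fixing the list $(v_1,\dots,v_k)$ and the interval containing each ratio $\lambda_l/\lambda_{l+1}$. Thus $M\le N((D+1)J)^D$. Since $D\log\Lambda\le D\log D+\Lambda$, this gives the bound on $M$. Claim (a) is clear.

For (b), let $v_i$ be the first generator outside $W_B$. The earlier ones contribute nothing to the forms of $B$. Rescale $x,x'$ to points $y,y'$ in which $v_i$ has coefficient 1. Let $j\ge i$ be the first index whose ratio lies in $[\Gamma,\infty)$, or $j=k$ if there is none. For $i\le l\le j$, the coefficients of $v_l$ in $y$ and $y'$ agree within a factor $e^{\varepsilon/3}$. For $l>j$ both are at most $1/\Gamma$. Hence
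$$g(y')\le e^{\varepsilon/3}g(y)+\theta\qquad(g\in B\cup\{s_B\}),$$
and likewise with $y,y'$ exchanged. As $s_B(y')\ge1$, we get $s_B(y)\le e^{2\varepsilon/3}s_B(y')$. Thus $a(x')\le e^\varepsilon a(x)+\theta$ for $a\in B$, and so $a(x')+t_0\le e^\varepsilon(a(x)+t_0)$. Symmetry gives (b). □

**Property 3.2** *Let $\|y\|=\max_{b\in\mathcal B}|b(y)|$. Let $K_1,\dots,K_h\subset\mathbb R^D$, with all points of $K_i$ within distance $r_i$ of $p_i$. Suppose that at least $h^2/4$ ordered pairs satisfy*
$$\|p_i-p_j\|>2D^2(r_i+r_j).$$
*Then there are $u\in\mathrm{span}(\mathcal B)$ and $\theta\in\mathbb R$ such that each of $\{u<\theta\}$ and $\{u>\theta\}$ contains at least $h/32$ of the sets.*

**Proof:** For the random form $u$, the closed interval $I_i$ with midpoint $u(p_i)$ and radius $Dr_i$ contains $u(K_i)$. By Property 2.2, each of the given pairs has disjoint intervals with probability at least $1/2$. Fix $u$ for which at least $h^2/16$ pairs have $I_i$ strictly to the left of $I_j$.

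Let $k=\lceil h/32\rceil$. Let $\alpha$ be the $k$-th smallest right endpoint and $\alpha'$ the $k$-th largest left endpoint. Suppose $\alpha\ge\alpha'$. Then in each of these pairs, $I_i$ ends before $\alpha$ or $I_j$ starts after $\alpha'$. This allows at most $2(k-1)h<h^2/16$ pairs, a contradiction. Take $\alpha<\theta<\alpha'$. □

**Notations:** Fix a nonempty tight $B$, an input $x$ with $s_B(x)>0$, and a nonempty list $S$ of pieces on which $s_B>0$.

- $\bar x=x/s_B(x)$. The sign of an affine form at $\bar x$ costs one test on $x$.
- The *slice* of a piece is its intersection with $\{s_B=1\}$. We choose a *representative* in each slice. The slice lies within $\rho_t$-distance $\eta^3$ of it for every $t\ge t_0$.
- A representative $z$ is a *$t$-centre* if more than half of the pieces of $S$ have their representative within $\rho_t$-distance $\eta^2$ of $z$. These pieces form its *core*. A $t$-centre exists for all large $t$.
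- An ordered pair of pieces is *remote* if their representatives have $\rho_{t_0}$-distance greater than $\eta$. The number of remote pairs is $R(S)$.
- $\gamma=31/32$.

**Property 3.3** *With at most two tests, and deleting only pieces that do not contain $x$, one can replace $S$ by a list $S'$ with $|S'|R(S')\le\gamma|S|R(S)$.*

**Proof:** 1) Suppose there is no $t_0$-centre. Choose $t=2^it_0$, $i\ge0$, such that there is no $t$-centre but there is a $2t$-centre $z$. We use the seminorm $\|\cdot\|_{z,t}$.

Each representative $p$ of the core has $\rho_t(p,z)\le2\eta^2$. Since $p$ is not a $t$-centre, at least half of the representatives $q$ have $\rho_t(p,q)>\eta^2$. This gives at least $|S|^2/4$ pairs. For each of them, $\Delta=\|p-q\|\ge\eta^2/2$ by (3), and $\|p-z\|\le1$ by (2). By (2), the radii of the two slices sum to at most
$$2\eta^3(4+\Delta)\le18\eta\Delta<\Delta/(2D^2).$$
Property 3.2 gives a test of $u(\bar x)-\theta$ for which every answer excludes at least $|S|/32$ pieces.

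2) Suppose $z$ is a $t_0$-centre. Let $u$ be the random form of $\|\cdot\|_{z,t_0}$, and consider the slab
$$\{q\mid\ |u(q-z)|\le4D\eta^2\}.\tag{4}$$
By (2), it always contains all slices of the core.

Every remote pair has a representative $p$ with $\rho_{t_0}(p,z)>\eta/2$. Then $\Delta=\|p-z\|\ge\eta/4$ by (3). With probability at least $1/2$ we have $|u(p-z)|\ge\Delta/(2D)$. In that case every $q$ in the slice of $p$ satisfies
$$|u(q-z)|\ge\frac{\Delta}{2D}-2D\eta^3(1+\Delta)\ge\frac{\Delta}{4D}>4D\eta^2.$$
Fix $u$ such that at least half of the remote pairs contain a slice missing the slab. Two tests decide whether $\bar x$ is in the slab. If it is, delete the pieces whose slices miss the slab, which halves $R(S)$. If not, delete the core, which halves $|S|$. □

We call one application of Property 3.3 a *round*. The next property deals with candidates that are close together. It lowers the rank of $B$ by some $k$, at a cost proportional to $k$ rather than to $D$.

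**Property 3.4** *Let $B$ be tight and $z\in C$ with $s_B(z)=1$. There are a tight $B'\subset B$ with $k=\mathrm{rank}\,B-\mathrm{rank}\,B'\ge1$, and a system $\Sigma_z$ of $2k+1$ affine inequalities, such that:*

*(a) $a(z)\ge G^{-D}$ for all $a\in B\setminus B'$;*

*(b) every $q\in C$ with $\rho_{t_0}(q,z)\le1/(8D)$ satisfies $\Sigma_z$;*

*(c) every $q\in C_{B'}$ satisfying $\Sigma_z$ belongs to $C_B$.*

**Proof:** Modulo $W_B$, write $z=\sum_{l\le h}\lambda_lv_l$ with $h\le D$, $v_l\in V\setminus W_B$ and $\lambda_1\ge\dots\ge\lambda_h>\lambda_{h+1}=0$. Then $\lambda_1\ge1/(D^2\kappa)\ge1/G$. Let $i$ be the first index with $\lambda_{i+1}<\lambda_i/G$, and put $\mu=\lambda_i$. Thus $\mu\ge G^{-D}=Gt_0$.

Let $B'$ consist of the forms of $B$ vanishing at $v_1,\dots,v_i$. It is tight, as one sees by adding these vectors to a point witnessing that $B$ is tight. Since $v_1\in W_{B'}\setminus W_B$, we have $k\ge1$. Moreover,
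$$a(z)\ge\mu\quad(a\in B\setminus B'),\qquad s_{B'}(z)\le D^2\kappa\mu/G.$$
This proves (a).

For $a\in B\setminus B'$ put $\hat a=a/a(z)$. The restrictions of these forms to $W_{B'}$ span a space of dimension $k$. Choose $\hat a_1,\dots,\hat a_k$ whose restrictions are a maximal basis. The system $\Sigma_z$ is
$$|\hat a_j(q)-1|\le\frac1{2D}\quad(1\le j\le k),\qquad s_{B'}(q)\le\frac{\mu}{8D\kappa}.$$

(b) For $a\in B$ we have $|a(q)-a(z)|\le(a(z)+t_0)/(4D)$. Since $t_0\le\mu$, this gives the conditions on the $\hat a_j$. It also gives
$$s_{B'}(q)\le2(s_{B'}(z)+Dt_0)\le4D^2\kappa\mu/G=\mu/(8D\kappa).$$

(c) For $a\in B\setminus B'$, write $\hat a=\sum c_j\hat a_j+g$ with $|c_j|\le1$ and $g=0$ on $W_{B'}$. On $V$ we have $|g|\le2D\kappa/\mu$. Both $q$ and $z$ lie in $C_{B'}$ and satisfy $\Sigma_z$, so (1) gives $|g(q)|,|g(z)|\le1/4$. Therefore
$$\hat a(q)=1+\sum_jc_j(\hat a_j(q)-1)+g(q)-g(z)\ge0.\qquad\square$$

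An *episode* starts from a list $S_0\ne\emptyset$ and performs rounds, producing $S_1,S_2,\dots$. It stops as soon as $|S_j|\le\gamma^{j/4}|S_0|$ for some $j\ge1$. While it continues, let $z_j$ represent a piece of $S_j$ belonging to the fewest remote pairs.

If it continues after round 100, apply Property 3.4 to $z=z_{100}$, obtaining $k$, $B'$ and $\Sigma_z$. If it still continues after round $100+k$, test $\Sigma_z$ at $\bar x$ and stop. The episode *succeeds* if the system holds. If the system fails, delete every piece whose slice satisfies it throughout.

```
Member(x)
- data: a point x of R^D
- result: whether x belongs to C
Begin
  B := A;  S := all pieces;
  While B is not empty
    If s_B(x) < 0 then reject;
    If s_B(x) = 0 then accept if the forms summed in s_B
                       all vanish at x, else reject;
    Delete the pieces on which s_B = 0; choose representatives;
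    Repeat
      If S is empty then reject;
      Run an episode;
    until the episode succeeds;
    B := B';
  Accept
End
```
*Table 1: The slack halving method*

**Proof of Theorem 3.1:** 1) The procedure of Table 1 maintains two invariants.

- If $x\in C$, then $x$ lies in a piece of $S$. Indeed, only pieces missing $x$ are deleted.
- If $x\in C_B$, then $x\in C$. This holds initially and is preserved by Property 3.4(c).

Together with the nonnegativity on $C$ of the forms summed in $s_B$, they justify every answer.

2) Suppose an episode continues after round $j$. By Property 3.3, $|S_j|R(S_j)\le\gamma^j|S_0|^3$. Since $|S_j|>\gamma^{j/4}|S_0|$, we get $R(S_j)/|S_j|\le\gamma^{j/2}|S_0|$. So at most $\gamma^{j/2}|S_0|$ representatives of $S_j$ are at $\rho_{t_0}$-distance greater than $\eta$ from $z_j$.

If $j\ge100$ and the episode also continues after round $j+1$, then
$$|S_{j+1}|>\gamma^{(j+1)/4}|S_0|>2\gamma^{j/2}|S_0|.$$
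Some representative is therefore within $\eta$ of both $z_j$ and $z_{j+1}$. Hence $\rho_{t_0}(z_j,z_{j+1})\le2\eta$.

Thus, when $\Sigma_z$ is tested at $j=100+k$, all but $\gamma^{j/2}|S_0|$ slices lie within $(2k+1)\eta+\eta^3\le1/(8D)$ of $z$. If the system fails, Property 3.4(b) shows that their pieces are all deleted.

3) An episode of $j$ rounds makes at most $4j$ tests. If it does not succeed, then by 2) it multiplies $|S|$ by at most $\gamma^{j/4}$. Such episodes have $O(\log M)$ rounds in total, apart from one that empties $S$, which has at most $100+D$ rounds. A successful episode has $100+k\le101k$ rounds and lowers the rank by $k$. Such episodes have at most $101D$ rounds in total. There are $O(D)$ other tests. The depth is $O(\log M+D)=O(\Lambda)$. □

### 3.2. Convex polytopes and classes of linear separability

**Theorem 3.2** *Let $P\subset\mathbb R^d$ be a $d$-polytope with $\Phi$ flags and spread $\kappa$. Then*
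$$\tfrac12\log(\Phi/d!)\le T(P)\le O(\log\Phi+d\log\log\kappa).$$
*In particular, $T(P)=\Theta(\log\Phi)$ if $\Phi\ge\max(d^2,\log\kappa)^d$.*

**Proof:** 1) Consider the cone over $P\times\{1\}$. Let $V$ consist of the lifted vertices. Let $A$ consist of the homogenized distances to the facet hyperplanes, divided by their least nonzero value on $V$. By Property 2.1(a), the cone is $(\Phi,\kappa)$-covered and $(d+1)\log(d+1)=O(\log\Phi)$. Apply Theorem 3.1.

2) Take a tree of depth $T$ for $P$, without constant tests. At most $2^T$ leaves are reached without an answer 0. The closures of the nonempty accepting regions among these are $d$-polytopes with at most $T$ facets. They contain a dense subset of $P$, so their union is $P$.

Each face of a flag is cut out of the next larger one by a facet. Each of these polytopes therefore has at most $d!\binom Td\le d!\,2^T$ flags. Property 2.1(b) gives $\Phi\le d!\,4^T$. □

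**Theorem 3.3** *Let $X\parallel Y$, where $X\cup Y$ affinely spans $\mathbb R^d$ and consists of $n$ integer points with coordinates of absolute value at most $2^L$, $L\ge1$. A perceptron tree of depth $O(d\log(nL))$ decides whether a real point belongs to $C_Y(X)$, belongs to $C_X(Y)$, or lies on a separating hyperplane.*

**Proof:** Let $V$ consist of the vectors $(p,1)$ for $p\in X$ and $-(p,1)$ for $p\in Y$. Let $C$ be the cone it generates. The separating hyperplanes correspond to the forms that are positive on $V$.

If $(z,1)\in C$, all these forms are positive at $(z,1)$. Otherwise some form is nonnegative on $V$ and negative at $(z,1)$. Adding a small multiple of a separating form makes it positive on $V$ and keeps it negative at $(z,1)$. So $z\in C_Y(X)$ exactly when $(z,1)\in C$. Likewise, $z\in C_X(Y)$ exactly when $-(z,1)\in C$.

By Carathéodory's theorem we can take $N\le n^{d+1}$. The facets of $C$ are given by forms $\pm\det(v_1,\dots,v_d,\cdot)$ with $v_i\in V$. Their values on $V$ are integers at most $(d+1)!\,2^{Ld}$. Hence $\Lambda=O(d\log(nL))$. Apply Theorem 3.1 twice. □

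### 3.3. Finding the smallest form

**Theorem 3.4** *Let $C$ be $(N,\kappa)$-covered with $A\neq\emptyset$, and suppose a vector $e$ satisfies $a(e)=1$ for all $a\in A$. A randomized procedure, which never errs, finds a form of $A$ of least value at any given input, with an expected number $O(\Lambda)$ of tests.*

**Proof:** Let $x^0$ be the input. A form $a$ is a correct answer exactly when $x^0-a(x^0)e\in C$, which Theorem 3.1 checks. It suffices to describe an attempt that makes $O(\Lambda)$ tests and proposes a correct answer with probability at least $1/2$.

Put $x=x^0-(\min_aa(x^0))e\in C$. We can test at $x$ any linear form vanishing at $e$, and we seek $a\in A$ with $a(x)=0$. Start with $B=A$ and all pieces. We aim to keep a piece containing $x$ in $S$, and a form vanishing at $x$ in $B$. The attempt is abandoned if $S$ becomes empty.

1) *Normalization.* For each new $B$, draw the random form $\ell$ of the seminorm $|y|=\max_{a,a'\in B}|a(y)-a'(y)|$, and test $\ell(x)$. If it is zero, propose any member of $B$. Almost surely this happens only when $|x|=0$, and then all forms of $B$ vanish at $x$.

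Otherwise change the sign of $\ell$, if needed, so that $\ell(x)>0$. Keep the pieces on which some form of $B$ vanishes and which contain a point $p$ with $\ell(p)=1$ and $|p|\le D/\eta$. By Property 2.2, the piece of $x$ is lost with probability at most $\eta$. Take $p$ as representative, and define slices and $\bar x$ using $\ell$ in place of $s_B$.

Here $|p|=\max_{a\in B}a(p)\ge1/D$. With (1), this gives $1/(D\kappa)\le s_B(p)\le D^2/\eta$. Scale any point $y$ of the piece so that $s_B(y)=s_B(p)$. Property 3.1 gives
$$|a(y-p)|\le2\varepsilon\big(a(p)+t_0s_B(p)\big)\qquad(a\in B).$$
It follows that $|a(y-p)|\le\eta^3(a(p)+t_0)/100$, and that $|\ell(y)-1|\le8\varepsilon D^3/\eta\le\eta^3/100$. So each new slice is again within $\rho_{t_0}$-distance $\eta^3$ of its representative.

2) *Seminorms that ignore $e$.* Put $\omega_a=a(z)+t$. Pairwise intersecting intervals have a common point, so
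$$\|y\|'_{z,t}:=\min_{\sigma\in\mathbb R}\|y-\sigma e\|_{z,t}=\max_{a,a'\in B}\frac{|a(y)-a'(y)|}{\omega_a+\omega_{a'}}.$$
The forms defining this seminorm vanish at $e$. Suppose each of $p,q\in C_B$ is a zero of some form of $B$, and $\rho_t(p,z)\le1/10$. Then
$$\|q-p\|'_{z,t}\ge\min\left(\tfrac12,\ \tfrac13\|q-p\|_{z,t}\right).\tag{5}$$
To see this, suppose the left side is $\Delta<1/2$, and choose $\sigma$ with $|a(q-p)-\sigma|\le\Delta\omega_a$ for all $a\in B$. Note that $\omega_a\le2(a(p)+t)$. A form vanishing at $p$ gives $\sigma\ge-2\Delta t$. A form vanishing at $q$ gives $\sigma\le2\Delta t$. Thus $|a(q-p)|\le3\Delta\omega_a$ for all $a\in B$, which proves (5).

3) *One step.* Take the least $t=2^it_0$, $i\ge0$, for which there is a $t$-centre $z$. Draw the random form $u$ of $\|\cdot\|'_{z,t}$, and test whether $\bar x$ is in the slab (4). If not, delete the core, whose slices lie in the slab. This ends the step.

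If $\bar x$ is in the slab, assume that $\rho_t(\bar x,z)\le1/40$. Were this false, (3) and (5) would give $\|\bar x-z\|'_{z,t}\ge1/240$. So the assumption is made wrongly with probability at most $960D^2\eta^2\le\eta$. There are two cases.

If $t=t_0$, apply Property 3.4 to $z/s_B(z)$. For $a\in B\setminus B'$ we have $a(z)\ge G^{-D}/(D\kappa)\ge32t_0$, and hence $a(\bar x)>0$. The set $B'$ is nonempty, since some form of $B$ vanishes at $z$. Replace $B$ by $B'$ and return to 1).

If $t>t_0$, delete the pieces whose representatives have $\rho_t$-distance greater than $1/20$ from $z$. Under the assumption, the piece of $x$ remains. The step ends if a quarter of the list has been deleted.

Otherwise, the remaining representatives are within $\rho_{t/2}$-distance $1/10$ of $z$. The old list had no $t/2$-centre, so at least a third of the remaining ordered pairs have $\rho_{t/2}$-distance greater than $\eta^2$. In $\|\cdot\|'_{z,t/2}$, these pairs are at distance at least $\eta^2/6$, by (3) and (5). The slices have radius at most $3\eta^3$, by (2). By Property 3.2, one more test deletes at least $1/32$ of the remaining pieces.

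4) Each step lowers the rank of $B$ or deletes a constant fraction of $S$. There are therefore $O(\Lambda\log c_0)$ steps and normalizations, each making at most three tests. The total probability of error is $O(\eta\Lambda\log c_0)=O(\log c_0/c_0)$. Fix $c_0$ so that this is at most $1/2$. □

**Theorem 3.5** *Let $Z\subset\{0,\dots,U\}^m$ be nonempty, with $m\ge2$ and $U\ge1$. A perceptron tree of depth $O(m\log(mU))$ decides, for all $(w,s)\in\mathbb R^{m+1}$, whether $\max_{q\in Z}w^Tq\le s$. A randomized procedure, which never errs, finds a maximizer with the same expected number of tests. For $U=1$, some sets $Z$ require depth $\Omega(m\log m)$ for the decision problem.*

**Proof:** A single point is trivial. Otherwise, project on a set of coordinates that parametrizes the affine hull of $Z$, and change $(w,s)$ linearly to match. We may thus assume that $P=\mathrm{conv}(Z)$ has dimension $m$.

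A triangulation of $P$ by its vertices has at most $m!\,U^m$ simplices, since each has volume at least $1/m!$. By Property 2.1(b),
$$\Phi(P)\le(m+1)!\,m!\,U^m.$$

Let $A$ consist of the forms $(w,s)\mapsto s-w^Tq$ for $q\in Z$. Then $C$ is the cone of affine functions that are nonnegative on $P$. It is a cone over a polar polytope of $P$, which also has $\Phi(P)$ flags. Its generators are the facet functions of $P$. Write each one as a determinant formed from $m$ affinely independent vertices of the facet. Its value at $q\in Z$ is then $m!$ times the volume of a lattice simplex in $P$, an integer between 0 and $m!\,U^m$.

By Property 2.1(a), $\Lambda=O(m\log(mU))$. Apply Theorems 3.1 and 3.4, with $e=(0,1)$.

Bárány and Pór [3] proved that, for an absolute $c>0$ and all large $m$, some $m$-dimensional 0/1 polytope has at least $(cm/\log m)^{m/4}$ facets. A tree for $C$ restricts to a tree for the polar polytope. Property 2.1(a) and Theorem 3.2 then give the lower bound. □

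### 3.4. Examples

**A class with many facets.** Let $d\ge3$ and $n\ge d^2$. Take
$$Y=\{0\},\qquad X=\{(1,i,\dots,i^{d-1})\mid1\le i\le n-1\}.$$
The section of $C_Y(X)$ by $\{z_1=1\}$ is the cyclic polytope $\mathrm{conv}(X)$. With $k=\lfloor(d-1)/2\rfloor$, it has at least $\binom{n-d}{k}\ge n^{k/2}$ facets. A direct use of the description in [1] needs at least this many tests. Even a point location bound of $d\log f$ gives only order $d^2\log n$.

Here $L=\lceil d\log n\rceil$ suffices, so Theorem 3.3 gives depth $O(d\log n)$. Property 2.1(a) and Theorem 3.2 give a matching lower bound. Thus $T(C_Y(X))=\Theta(d\log n)$.

**The travelling salesman problem.** With $n$ cities, $m=\binom n2$ and $\log|Z|=\Theta(n\log n)$. The bound of [7] is $O(n^3\log^2n)$. By Theorem 3.5, $O(n^2\log n)$ tests on arbitrary real distances decide whether some tour is shorter than a threshold. The same expected number finds a shortest tour.

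## 4. Discussion and Concluding Remarks

The depth needed to recognize a convex polytope is determined by its number of flags, up to a constant factor and an additive $O(d\log d+d\log\log\kappa)$. Convexity enters through the nonnegativity of the facet forms. Rounding the coefficients of a point in relative terms then controls all its slacks at once, however many facets there are.

The trees depend on the polytope and may take exponential time to construct, so Theorem 3.5 says nothing about the running time of NP-hard problems.

Three questions are not settled here. The first is whether the term $d\log\log\kappa$ is necessary. The second is whether Theorem 3.4 has a deterministic version. The third is whether flags can be replaced by faces, which would remove the loss of $\log d$ that occurs for simplices and cubes.
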